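\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Lb}{\mathcal{L}}
\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\title{Ellipticity and the creation of edges by infimal convolutions involving differential operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

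\begin{document}
\maketitle

\noindent{\bf Abstract.}
We ask for which homogeneous differential operators $M$ with constant coefficients denoising with the regularizer $\min_w\{\alpha|Du-w|+\beta|Mw|\}$ creates edges that are absent from a bounded datum of bounded variation. In every dimension and for any number of channels, elliptic operators create none. An operator with a simple characteristic whose amplitude is not tangent to the wave front does create edges, on a suitable torus. Hence, among determined and overdetermined operators, the absence of new edges is stable under perturbation exactly for the elliptic ones. For scalar images in the plane and operators whose characteristics are all simple, such a characteristic is the only obstruction; for operators of first order this is proved under an additional orthogonality assumption. In particular, the planar modified infimal convolution model of Setzer, Steidl and Teuber creates no edges, whereas its analogue for two directions that are not perpendicular does.

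\section{Introduction}

Infimal convolutions of linearly composed functions are used in imaging to combine the sharp edges of total variation with the smooth transitions of higher-order regularization (see \cite{BKP,ChaLio,SST}). Bo\c t and Hendrich \cite{BotHen} gave primal-dual methods that process each function and each linear operator of such a model separately. The choice of the operators is therefore hardly restricted by the algorithm, and one needs to know which choices give trustworthy reconstructions. A basic requirement is that every edge of the reconstruction be an edge of the datum. We study it for the following continuous version of the model $(\ell_2^2\text{-MIC/P})$ in \cite{BotHen}, with an arbitrary operator in the second term.

\begin{problem}\label{prob}
Let $n\ge2$, $N\ge1$ and $\alpha,\beta>0$, and let $\Omega$ be an open subset of $\R^n$ or a flat $n$-dimensional torus. Let $M$ be a homogeneous differential operator of order $k\geq1$ with constant coefficients, mapping $\R^{N\times n}$-valued fields to $\R^d$-valued fields. Given $f\in L^2(\Omega;\R^N)\cap BV_{\rm loc}\cap L^\infty_{\rm loc}$, let $u$ be the solution of
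\begin{equation}\label{model}
\min_{u\in L^2(\Omega;\R^N)}\Big\{\tfrac12\|u-f\|_{L^2}^2+R(u)\Big\},\qquad
R(u)=\inf_w\big\{\alpha|Du-w|(\Omega)+\beta|Mw|(\Omega)\big\},
\end{equation}
where $w$ ranges over distributions and all finite-dimensional norms are Euclidean. The problem is to decide whether the jump sets of $u$ and $f$ satisfy
\begin{equation}\label{incl}
\Hs^{n-1}(J_u\setminus J_f)=0.
\end{equation}
\end{problem}

We say that $M$ \emph{creates no edges} if \eqref{incl} holds for all such $\Omega,\alpha,\beta,f$, and that it \emph{creates edges} otherwise.

For total variation, \eqref{incl} is due to Caselles, Chambolle and Novaga \cite{CCN}. Valkonen \cite{Val1,Val2} obtained it for locally bounded solutions of the Chambolle--Lions model and, under further assumptions on $w$, for total generalized variation (TGV), where $M$ is the symmetrized gradient. Chambolle and \L asica \cite{ChaLas} treated vector-valued images and a smoothed TGV, and stated the case of exact TGV as open. The inclusion can fail when the Euclidean norm is replaced by a crystalline one \cite{LMM}. None of these results addresses the role of $M$. In particular, they do not cover the operator $Mw=(\partial_1w_1,\partial_2w_2)$ of the modified infimal convolution \cite{SST} used in \cite{BotHen}. This operator is not elliptic: it gives no control of $w_2$ in the variable $x_1$.

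We show that the answer is governed by the plane waves $a\,\phi(\xi\cdot x)$ annihilated by $M$. If there are only constant ones, then $M$ creates no edges (Theorem~\ref{th:ell}). If $\xi$ is a simple characteristic and $a\xi\neq0$, then $w$ can absorb part of a flat jump with normal $\xi$ at no cost, and $M$ creates edges (Theorem~\ref{th:obl}). For $d\ge nN$, the elliptic operators thus form the interior of the set of operators that create no edges (Corollary~\ref{co:stable}). The modified infimal convolution belongs to the remaining case $a\xi=0$. For scalar planar images and operators with simple characteristics, we prove that this case produces no edges, assuming one more orthogonality relation if $k=1$. This gives a necessary and sufficient algebraic criterion within that class (Corollary~\ref{co:plane}). It follows from a result which, when $M\nabla$ is elliptic, confines all new edges to countably many straight lines (Theorem~\ref{th:plane}).

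Section~\ref{s:not} contains the notation and the optimality conditions. Section~\ref{s:all} gives the results valid in every dimension, and Section~\ref{s:plane} treats the plane. In Section~\ref{s:app} the results are applied to TGV and to the modified infimal convolution.

\section{Notation and preliminaries}\label{s:not}

For $M=\sum_{|\iota|=k}M_\iota\partial^\iota$ we write $M(\xi)=\sum M_\iota\xi^\iota$ for the \emph{symbol} and $M^*=(-1)^k\sum M_\iota^T\partial^\iota$ for the \emph{formal adjoint}. A unit vector $\xi\in\R^n$ is a \emph{characteristic} if $M(\xi)$ is not injective, and $M$ is \emph{elliptic} if it has no characteristics. A characteristic $\xi$ is \emph{simple} if $\ker M(\xi)=\R a$ is one-dimensional and
\[
\frac{d}{ds}\Big|_{s=0}M(\xi+s\tau)a\notin\ran M(\xi)\quad\text{for some unit vector }\tau\perp\xi .
\]
It is then called \emph{tangential} if $a\xi=0$ and \emph{oblique} otherwise. For $N=1$ we regard $a$ as a vector, so that $a\xi=a\cdot\xi$.

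We use the structure, trace, coarea and slicing theorems for functions of bounded variation as presented in \cite[Chapter 3]{AFP}. By $J_v$ we denote the approximate jump set of $v$, by $\nu_v$ its normal and by $[v]=v^+-v^-$ the jump. Jumps of different functions are taken with the same orientation, and $[v]=0$ off $J_v$. The restriction of a measure $\mu$ to a set $Z$ is $\mu\res Z$. Our positive results give the inequality
\begin{equation}\label{jump}
|[u]|^2\le [u]\cdot[f].
\end{equation}
If it holds $\Hs^{n-1}$-a.e.\ on $J_u$, then so does $|[u]|\le|[f]|$, and \eqref{incl} follows.

A field $q\in C_c^\infty(\Omega;\R^d)$ is called \emph{admissible} if $|q|\le\beta$ and $|M^*q|\le\alpha$.

\begin{proposition}\label{pr:dual}
The functional $R$ is the support function in $L^2$ of the set
\[
\mathcal K=\{-\Div M^*q:\ q\text{ admissible}\},
\]
and the infimum defining it is attained whenever it is finite. Let $u$ solve \eqref{model}, let $w$ be optimal for $R(u)$, and set $\mu=Du-w$ and $m=Mw$. Then there are admissible $q_j$ such that, with $p_j=M^*q_j$,
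\begin{equation}\label{opt}
\Div p_j\to u-f\ \text{ in }L^2,\qquad
(\alpha|\mu|-p_j\cdot\mu)(\Omega)+(\beta|m|-q_j\cdot m)(\Omega)\to0 .
\end{equation}
Both measures in \eqref{opt} are nonnegative.
\end{proposition}

\begin{proof}
Let $S$ be the support function and let $u\in L^2$. If $\mu=Du-w$ and $m=Mw$ are finite measures, then
\begin{equation}\label{pair}
-\int u\cdot\Div M^*q\,dx=\int M^*q\cdot d\mu+\int q\cdot dm\qquad\text{for all }q\in C_c^\infty,
\end{equation}
so $S\le R$. If $S(u)<\infty$, the left side of \eqref{pair} is a functional of norm $S(u)$ on the pairs $(p,q)=(M^*q,q)$, for the norm $\max\{\|p\|_\infty/\alpha,\|q\|_\infty/\beta\}$. The Hahn--Banach and Riesz theorems give measures $\mu,m$ satisfying \eqref{pair} and $\alpha|\mu|(\Omega)+\beta|m|(\Omega)=S(u)$. Then $w=Du-\mu$ satisfies $Mw=m$, which proves the first assertion.

Thus \eqref{model} has a unique solution, characterized by $f-u\in\overline{\mathcal K}$ and $\langle f-u,u\rangle=R(u)$. Together with \eqref{pair}, this gives \eqref{opt}.
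\end{proof}

The symbols $u,w,\mu,m,p_j,q_j$ keep this meaning in the proofs of the positive results.

\section{Operators in arbitrary dimension}\label{s:all}

\subsection{Elliptic operators}

We compare the solution with its translates and localize the resulting monotonicity inequality. The error terms are small because the dual variables are continuous in the mean at the points that matter. For total variation, continuity properties of this kind were proved in \cite{CGN}.

Fix a unit vector $e$ and write $\delta v=v(\cdot+he)-v$ for $h>0$. Given a nonnegative Radon measure $\lambda$, call a bounded function $\sigma$ \emph{$\lambda$-continuous} if
\[
x\mapsto\int_{B_1}\int_{B_1}|\sigma(x+\eps z)-\sigma(x+\eps z')|\,dz\,dz'
\]
tends to zero in $L^1_{\rm loc}(\lambda)$ as $\eps\to0$. This is automatic if $\lambda\ll\Lb^n$.

\begin{lemma}\label{le:comm}
Let $\psi\in C_c^\infty$, and suppose that $v=T*\lambda+v_0$ near its support. Here $T$ is smooth off the origin and homogeneous of degree $1-n$, $\lambda$ is a compactly supported measure, and $v_0\in W^{1,1}$. If $\sigma$ is bounded and $|\lambda|$-continuous, then $\int\psi\,\delta\sigma\,\delta v\,dx=o(h)$.
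\end{lemma}

\begin{proof}
Put $\Delta_hv=v(\cdot+he)-2v+v(\cdot-he)$. Since $\psi$ is Lipschitz and $\delta v\to0$ in $L^1_{\rm loc}$, summation by parts shows that the integral equals $-\int\psi\sigma\Delta_hv\,dx+o(h)$. Moreover, $\|\psi\Delta_hv_0\|_{L^1}=o(h)$.

The kernel $\Delta_1T$ is locally integrable and decays like $|z|^{-n-1}$. Its Fourier transform is $O(|\xi|)$, so its integral is zero. By homogeneity,
\[
\int\psi\sigma\,\Delta_h(T*\lambda)\,dx=h\int\Big(\int\Delta_1T(z)\,(\psi\sigma)(x+hz)\,dz\Big)d\lambda(x).
\]
If $\Delta_1T$ is replaced by a bounded, compactly supported kernel with integral zero, the double integral tends to zero by $|\lambda|$-continuity. Such kernels approximate $\Delta_1T$ in $L^1$, and the claim follows.
\end{proof}

\begin{theorem}\label{th:ell}
In Problem~\ref{prob}, let $M$ be elliptic. Then $u\in BV_{\rm loc}$ and \eqref{jump} holds $\Hs^{n-1}$-a.e.\ on $J_u$.
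\end{theorem}

\begin{proof}
The argument is local, so on a torus we work in a chart. Let $\chi$ be a cutoff function and $|\iota|=k-1$. The multiplier $\xi^\iota(M(\xi)^TM(\xi))^{-1}M(\xi)^T$ is smooth off the origin and homogeneous of degree $-1$. Hence $\partial^\iota(\chi w)=T_\iota*M(\chi w)$, with a kernel as in Lemma~\ref{le:comm}. The same reasoning applies to $u$ and the gradient. In the interior of $\{\chi=1\}$ we obtain
\begin{equation}\label{param}
\partial^\iota w-T_\iota*(\chi m)\in C^\infty,\qquad u-T*(\chi Du)\in C^\infty .
\end{equation}
In particular $w\in W^{k-1,1}_{\rm loc}$, and $Du=\mu+w$ is a measure.

For $0\le\zeta\in C_c^\infty$, the operator $C_\zeta w=M(\zeta w)-\zeta Mw$ has order at most $k-1$. For smooth $\tilde q$ and $\tilde p=M^*\tilde q$, integration by parts gives
\begin{equation}\label{local}
\int\zeta\tilde p\cdot d\mu+\int\zeta\tilde q\cdot dm
=-\int u\cdot(\zeta\Div\tilde p+\tilde p\,\nabla\zeta)\,dx-\int\tilde q\cdot C_\zeta w\,dx .
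\end{equation}
Pass to a subsequence such that $(p_j,q_j)\to(p,q)$ weakly$^*$ in $L^\infty$. Then $p=M^*q$ and $\Div p=u-f$. Let $p^\eps,q^\eps$ be their mollifications by an even mollifier $\varphi\geq0$ that is positive on $\overline B_1$. The right side of \eqref{local} has the same limit for $\tilde q=q_j$ and for $\tilde q=q^\eps$. By \eqref{opt}, therefore,
\[
\int\zeta\,d(\alpha|\mu|-p^\eps\cdot\mu)+\int\zeta\,d(\beta|m|-q^\eps\cdot m)\to0 .
\]
With $\theta=d\mu/d|\mu|$, the bound $|p|\le\alpha$ gives
\[
\int\varphi(z)\,|p(x+\eps z)-\alpha\theta(x)|^2dz\le2\alpha\big(\alpha-p^\eps(x)\cdot\theta(x)\big).
\]
So $p$ is $|\mu|$-continuous, and hence $|Du|$-continuous. In the same way $q$ is $|m|$-continuous.

By linearity, \eqref{local} also holds for $\delta u,\delta w,\delta\mu,\delta m$ and $\tilde q=\delta q_j$. Let $\sigma_j=\alpha|\mu|-p_j\cdot\mu$. Since $|p_j|\le\alpha$, we have $\delta p_j\cdot\delta\mu\ge-\sigma_j-\sigma_j(\cdot+he)$, and an analogous bound holds for $\delta q_j\cdot\delta m$. Letting $j\to\infty$ yields
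\[
\int\zeta\,\delta u\cdot\delta(u-f)\,dx\le-\int\delta u\cdot(\delta p\,\nabla\zeta)\,dx-\int\delta q\cdot C_\zeta\delta w\,dx .
\]
By \eqref{param} and Lemma~\ref{le:comm}, the right side is $o(h)$; the derivatives of $w$ of order less than $k-1$ belong to $W^{1,1}_{\rm loc}$ and are covered with $\lambda=0$. For $v=2u-f$ this means
\begin{equation}\label{diff}
\frac1h\int\zeta|\delta v|^2dx\le\frac1h\int\zeta|\delta f|^2dx+o(1).
\end{equation}

Such quotients detect jumps (see \cite{Pol}). Indeed, for a $BV$ function $v$ of one variable, the left side equals $\iint K_h(s,s')\,dDv(s)\cdot dDv(s')$, where
\[
K_h(s,s')=\frac1h\int_{\{x:\ x<s,s'\le x+h\}}\zeta\,dx .
\]
The kernels $K_h$ are uniformly bounded and converge pointwise to $\zeta(s)1_{\{s=s'\}}$, so the limit is $\sum\zeta|[v]|^2$. We apply this on lines parallel to $e$, using Fatou's lemma for $v$ and dominated convergence for the locally bounded function $f$. Then \eqref{diff} gives
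\[
\int_{J_v}\zeta|[v]|^2|\nu_v\cdot e|\,d\Hs^{n-1}\le\int_{J_f}\zeta|[f]|^2|\nu_f\cdot e|\,d\Hs^{n-1}.
\]
As $\zeta$ and $e$ are arbitrary, $|2[u]-[f]|\le|[f]|$ holds $\Hs^{n-1}$-a.e., which is \eqref{jump}.
\end{proof}

\subsection{Operators with an oblique characteristic}

\begin{theorem}\label{th:obl}
Suppose that $M$ has a simple oblique characteristic $\xi$. For all $\alpha,\beta>0$ there are a flat torus and a bounded, piecewise smooth datum $f$ with the following property. The solution of \eqref{model} is piecewise constant, and it jumps across an open piece of a hyperplane normal to $\xi$ near which $f$ is smooth.
\end{theorem}

\begin{proof}
Let $a,\tau$ be as in the definition of simplicity, with $|a|=1$. Complete $t=\xi\cdot x$ and $y=\tau\cdot x$ to orthonormal coordinates, all taken modulo $2\pi$. On functions of $(t,y)$ the operator has the form $\sum_{i=0}^kM_i\partial_t^{k-i}\partial_y^i$, where
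\[
\ker M_0=\R a,\qquad\ran M_0^T=a^\perp,\qquad M_1a\notin\ran M_0 .
\]
Put $s=|a\xi|>0$ and $z=a\xi/s$. Write $z\otimes\xi=sa+c\theta$, with $c\ge0$ and a unit matrix $\theta\perp a$. Choose $b_0$ with $M_0^Tb_0=\theta$, and $b_1\perp\ran M_0$ with $b_1\cdot M_1a=1$. Since $a-M_1^Tb_1\perp a$, there is $b_2$ with $M_1^Tb_1+M_0^Tb_2=a$.

Let $\chi\in C_c^\infty(-1,1)$ equal $1$ near $0$, and let $\psi$ be smooth and periodic, with $\psi'=1$ on an open interval $I$. For $|t|\le\pi$ define
\begin{align*}
q^0&=(-1)^k\alpha\cos(t-k\pi/2)\,b_0,\\
q^1&=(-1)^k\chi(t)\Big(\frac{t_+^k}{k!}\psi(y)b_1+\frac{t_+^{k+1}}{(k+1)!}\psi'(y)b_2\Big).
\end{align*}
Then $M^*q^0=\alpha\theta\cos t$. The field $M^*q^1$ is Lipschitz and is supported in $0\le t\le1$. Near $t=0$ it equals $t_+\psi'(y)a$ plus constant multiples of $t_+^i\psi^{(i)}(y)$ with $i\ge2$.

Set $q=q^0+\eps q^1$ and $p=M^*q$. Because $\theta\perp a$, we have $|p|^2\le\alpha^2\cos^2t+C\eps t^2$ for $0\le t\le1$ and $0<\eps\le1$. We fix $\eps$ so small that $|p|\le\alpha$ everywhere, and define
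\[
U(t)=\eps s\,1_{(0,\pi)}(t),\qquad u=Uz,\qquad f=u-\Div p,\qquad w=sU'a .
\]
Then $Mw=0$ and $Du-w=cU'\theta$. As $p=\alpha\theta$ on $\{t=0\}$ and $p=-\alpha\theta$ on $\{t=\pi\}$,
\[
\langle f-u,u\rangle=\int p\cdot dDu=\alpha|Du-w|(\Omega)\ge R(u).
\]
If $|q|\le\beta$, mollification shows that $f-u\in\overline{\mathcal K}$, and so $u$ solves \eqref{model}. We arrange this bound by replacing $q,u,f$ with $r^{-k}q(r\cdot)$, $ru(r\cdot)$, $rf(r\cdot)$ for a large integer $r$, which preserves the other conditions.

Before rescaling, $\Div M^*q^1=sz\,1_{\{t>0\}}$ near $\{t=0,\ y\in I\}$. There $f=\alpha(\theta\xi)\sin t$ is smooth, while $[u]=\eps sz\ne0$.
\end{proof}

\begin{corollary}\label{co:stable}
Fix $n,N,k$ and $d\ge nN$. In the space of all operators $M$ with these parameters, the interior of the set of operators that create no edges is the set of elliptic operators.
\end{corollary}

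\begin{proof}
Ellipticity is an open condition, so one inclusion is Theorem~\ref{th:ell}. Now let $\xi$ be a characteristic, pick a unit vector $\tau\perp\xi$, and consider the coefficients $M_0,M_1$ as above. Perturb $M_0$ to a matrix of rank $nN-1$, and compose it with a small rotation so that its kernel $\R a$ satisfies $a\xi\ne0$. Its range is a proper subspace of $\R^d$, so a perturbation of $M_1$ gives $M_1a\notin\ran M_0$. Theorem~\ref{th:obl} applies to the perturbed operator.
\end{proof}

\section{Operators in the plane}\label{s:plane}

In this section $n=2$ and $N=1$. For $k=1$ we shall need the condition
\begin{equation}\label{orth}
M(\xi)\xi\perp M(\tau)\tau\quad\text{whenever $\xi$ is a tangential characteristic and }\tau\perp\xi .
\end{equation}
On a torus, a line is the image of a line in $\R^2$.

\begin{theorem}\label{th:plane}
In Problem~\ref{prob}, let $n=2$ and $N=1$. Suppose that all characteristics of $M$ are simple and that $M(\xi)\xi\ne0$ for all $\xi\ne0$. Then $u\in BV_{\rm loc}$, and there is a countable family of straight lines, each normal to a characteristic, such that
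\begin{enumerate}
\item[(i)] inequality \eqref{jump} holds $\Hs^1$-a.e.\ on $J_u$ outside these lines;
\item[(ii)] if $k\ge2$, or if $k=1$ and \eqref{orth} holds, each of the lines is normal to an oblique characteristic.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{co:plane}
Let $n=2$ and $N=1$, and let all characteristics of $M$ be simple. If $k=1$, assume \eqref{orth}. Then $M$ creates no edges if and only if
\[
\ker M(\xi)\subseteq\xi^\perp\quad\text{for every }\xi\ne0 .
\]
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{th:obl}. Conversely, the condition implies $M(\xi)\xi\ne0$ and excludes oblique characteristics, so the family in Theorem~\ref{th:plane} is empty.
\end{proof}

The rest of the section proves Theorem~\ref{th:plane}. By Theorem~\ref{th:ell} we may assume that $M$ is not elliptic. Then \eqref{param} is no longer available. Instead we examine the solution near a single jump point, in boxes of length $\ell$ and width of order $\ell^2$.

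\subsection{The structure of the auxiliary field}

A scalar or vector measure $v$ is called \emph{$\tau$-regular} if $\partial_\tau v$ is a measure. Take orthonormal coordinates whose second axis has direction $\tau$. On a rectangle $J\times I$, the one-dimensional bound of a function by its mean and its variation gives
\begin{equation}\label{dom}
|v|\le\omega\otimes\Lb^1,\qquad\omega(B)=|I|^{-1}|v|(B\times I)+|\partial_\tau v|(B\times I).
\end{equation}
If $Z$ is a Borel union of lines parallel to $\tau$, then $\partial_\tau(v\res Z)=(\partial_\tau v)\res Z$. This follows by approximating $1_Z$ with smooth functions of the first coordinate.

Suppose in addition that $Z$ is Lebesgue null. Then every $\tau'$-regular measure with $\tau'\ne\pm\tau$ vanishes on $Z$, by \eqref{dom}. So does the $\tau$-derivative of every $BV$ function, by slicing.

\begin{lemma}\label{le:str}
There are finitely many characteristics $\pm\xi_i$. Choose unit vectors $\tau_i\perp\xi_i$ and $a_i\in\ker M(\xi_i)$ with $a_i\cdot\tau_i=1$. Locally in $\Omega$,
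\[
w=\sum_iW_ia_i+\tilde w,
\]
where $W_i$ is a $\tau_i$-regular measure and $\tilde w\in BV$. If $k\ge2$, then $\partial_{\tau_i}W_i\in L^1$. In particular, $w$ is a measure and $u\in BV_{\rm loc}$.
\end{lemma}

\begin{proof}
The normalization is possible because $M(\xi_i)\xi_i\ne0$. We have $M(\xi)a_i=(\tau_i\cdot\xi)B_i(\xi)$ with a homogeneous polynomial $B_i$ of degree $k-1$. Writing $v\in\R^2$ as $(\tau_i\cdot v)a_i+l_i(v)\xi_i$, we get
\begin{equation}\label{fact}
M(\xi)v=(\tau_i\cdot\xi)(\tau_i\cdot v)B_i(\xi)+l_i(v)M(\xi)\xi_i .
\end{equation}
By simplicity, $B_i(\xi)$ and $M(\xi)\xi_i$ are independent in a cone around $\pm\xi_i$. Thus the characteristics are isolated, and so finite in number. In that cone, $(\tau_i\cdot\xi)(\tau_i\cdot v)$ and $l_i(v)$ are linear functions of $M(\xi)v$, with smooth coefficients homogeneous of degrees $1-k$ and $-k$.

Let $k\ge2$. Take smooth even multipliers $\pi_i$ supported in disjoint cones which, for $|\xi|\geq1$, are homogeneous of degree $0$ and equal to $1$ near the directions $\pm\xi_i$. For a cutoff $\chi$ put
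\[
W_i=\pi_i(D)(\tau_i\cdot\chi w),\qquad\tilde w=\chi w-\sum_iW_ia_i .
\]
We use \eqref{fact} near the characteristics and the injectivity of $M(\xi)$ elsewhere. It follows that, up to smooth functions, $\partial_{\tau_i}W_i$ and $D\tilde w$ are obtained from $M(\chi w)$ by multipliers of order $1-k\le-1$. Their kernels are integrable and smooth off the origin. Hence $\partial_{\tau_i}W_i$ and $D\tilde w$ are locally integrable in the interior of $\{\chi=1\}$.

Let $k=1$. With $c=M(\xi_1)\xi_1$ and $c'=M(\tau_1)\xi_1$, formula \eqref{fact} reads
\begin{equation}\label{first}
m=B_1\,\partial_{\tau_1}(\tau_1\cdot w)+c\,\partial_{\xi_1}l_1(w)+c'\,\partial_{\tau_1}l_1(w).
\end{equation}
If $B_1,c,c'$ are independent, take $W_1=\tau_1\cdot w$ and $\tilde w=l_1(w)\xi_1$. Otherwise $c'=sB_1+s'c$. With $W_1=\tau_1\cdot w+sl_1(w)$ we then have
\begin{equation}\label{second}
m=B_1\,\partial_{\tau_1}W_1+c\,\partial_{\xi_1+s'\tau_1}l_1(w),\qquad w=W_1a_1+l_1(w)(\xi_1-sa_1).
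\end{equation}
There is now a second characteristic, with $\tau_2$ parallel to $\xi_1+s'\tau_1$ and $a_2$ parallel to $\xi_1-sa_1$. The last term in \eqref{second} defines $W_2a_2$.

In all cases $\partial_{\tau_i}W_i$ is a measure. So, locally, $W_i$ is a measure plus a distribution $T_i(\xi_i\cdot x)$ of one variable. Integrate the identity
\[
\partial_{\tau_i}u=\tau_i\cdot(\mu+\tilde w)+W_i+\sum_{j\ne i}(\tau_i\cdot a_j)W_j
\]
in the variable $\tau_i\cdot x$ against a test function with integral $1$ and small support. The left side gives an integrable function. Each $T_j(\xi_j\cdot x)$ with $j\neq i$ gives a smooth function, because $\xi_j\cdot\tau_i\ne0$. Therefore $T_i$ is a measure.
\end{proof}

\subsection{Edges transversal to the characteristic lines}

Put $g=(u-f)/\alpha\in BV_{\rm loc}$, so that \eqref{jump} reads $[u][g]\le0$. Up to an $\Hs^1$-null set, $J_u$ is covered by countably many $C^1$ curves. Fix one of them, $\Gamma$. Almost every $x_0\in\Gamma\cap J_u$ is a Lebesgue point of the traces of $u$ and $g$ on $\Gamma$ and satisfies
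\[
(|Du|+|Dg|)(B_\ell(x_0)\setminus\Gamma)=o(\ell).
\]
At such a point we take orthonormal coordinates $(t,y)$ in which $x_0=0$, $\Gamma=\{t=\gamma(y)\}$, $\gamma(0)=\gamma'(0)=0$ and $[u]>0$. Write $[g]$ for the jump of $g$ at $x_0$ and $\bar g$ for the mean of its two traces. We have to prove $[g]\le0$.

We add a constant to $u$ and multiply $u,\mu,w$ by a positive number so that $u^\pm(x_0)=\pm1$, leaving $g$ unchanged. Set $S_\ell=(-\ell,\ell)^2$, $u_0=\sgn(t-\gamma(y))$ and
\[
\eps_\ell(y)=\esssup_{|t|<\ell}\Big(|u-u_0|+\big|g-\bar g-\tfrac12[g]u_0\big|\Big)(t,y).
\]
Slicing in the direction of $t$ gives
\begin{equation}\label{slices}
\int_{-\ell}^\ell\eps_\ell(y)\,dy=o(\ell).
\end{equation}
We call $y$ \emph{good} if $\eps_\ell(y)<1/2$ and \emph{bad} otherwise. The bad values have measure $o(\ell)$.

A smooth field $p$ is called \emph{$\ell$-accurate} if
\[
|p|\le1,\qquad(|\mu|-p\cdot\mu)(\Omega)+\|\Div p-g\|_{L^2}\le\ell^4 .
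\]
By \eqref{opt}, $p_j/\alpha$ is $\ell$-accurate for large $j$.

Finally, a measure $v$ is called \emph{diffuse} at $x_0$ if, for some constant $c$,
\begin{equation}\label{thin}
(|v|-c\Lb^2)_+\big(S_\ell\cap\{|t-\lambda(y)|<r\}\big)=o(r\ell)\quad\text{as }\ell\to0,
\end{equation}
uniformly for $0<r\le\ell$ and affine functions $\lambda$ of sufficiently small slope. Sums of diffuse measures are diffuse.

A $\tau$-regular measure is diffuse at almost every point of $\Gamma$ at which $\tau$ is not tangent. Indeed, the projection of almost every such point along $\tau$ is a point $s_0$ where the measure $\omega$ in \eqref{dom} satisfies $|\omega-c\Lb^1|(s_0-\ell,s_0+\ell)=o(\ell)$ for some $c$. Moreover, every line parallel to $\tau$ meets the strip in \eqref{thin} in length $O(r)$.

The next proof ends with a comparison of two opposite deformations, a device taken from \cite{Val1,ChaLas}.

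\begin{lemma}\label{le:A}
If $w$ is diffuse at $x_0$, then $[g]\le0$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of a level set.} Let $p$ be $\ell$-accurate. For $|s|<1/2$ put $E_s=\{u>s\}$ and $\sigma_s=|D1_{E_s}|-p\cdot D1_{E_s}\ge0$. Let $v$ be the truncation of $u$ to $[-1/2,1/2]$. By the coarea formula, the measure $\int_{-1/2}^{1/2}\sigma_s\,ds$ is bounded both by $2|Dv|$ and by
\[
|Du|-p\cdot Du\le|\mu|-p\cdot\mu+2|w| .
\]
On the good slices of $S_\ell$ the absolutely continuous part of $Dv$ vanishes. Thus, in $S_\ell$,
\begin{equation}\label{defect}
\int_{-1/2}^{1/2}\sigma_s\,ds\le|\mu|-p\cdot\mu+2(|w|-c\Lb^2)_++2c\,\Lb^2\res\{y\text{ bad}\}.
\end{equation}

Choose good values $y_0\in(-\ell,-\ell/2)$ and $y_1\in(\ell/2,\ell)$ for which the slices $u(\cdot,y_i)$ agree with the traces of $u$. Let $\lambda$ be affine with $\lambda(y_i)=\gamma(y_i)$. Its slope is $o(1)$, and $\lambda$ and $\gamma$ are $o(\ell)$ on $(-\ell,\ell)$. Set
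\[
P_r=\{y_0<y<y_1,\ |t-\lambda(y)|<r\},\qquad r_i=2^{-i-1}\ell .
\]
We consider the indices $0\le i\le i_*$ with $r_i\ge\Lambda\ell^2$, where the constant $\Lambda\ge1$ is fixed in Step 2. By \eqref{defect}, $\int\sigma_s(P_{r_i})\,ds=o(r_i\ell)$ uniformly in $i$. Also $\sum_{i\le i_*}\ell r_i^{-1/2}\le C$. By the coarea formula and Chebyshev's inequality, there is a level $s$ such that $E=E_s$ satisfies
\begin{equation}\label{level}
|D1_E|(P_{r_0})\le C\ell,\qquad|D1_E|(P_{r_0}\setminus P_{r_1})=o(\ell),\qquad
\max_{i\le i_*}r_i^{-3/2}\sigma_s(P_{r_i})=o(1).
\end{equation}

\emph{Step 2: confinement to a strip of width $O(\ell^2)$.} Let $H=\{t>\lambda(y)\}$, with inner normal $\nu$ and tangent $\tau$. Let $L$ be the length of $\partial H\cap P_r$. The traces of $1_E$ and $1_H$ agree on the sides $y=y_0,y_1$ of $P_r$. Call $r$ \emph{clean} if they agree on the other two sides as well. For almost every $r$ that is not clean, $1_E$ has variation at least $1$ along one of these two sides. So the values $r\in(r',r'')$ that are not clean have measure at most $C|\partial_\tau1_E|(P_{r''}\setminus P_{r'})$. By \eqref{level}, the interval $(r_1,r_0)$ contains a clean value.

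Suppose that $r\in(r_{i+1},r_i)$ is clean, with $i\leq i_*$. Since $1_E-1_H$ has zero trace on $\partial P_r$, the Gauss--Green formula and \eqref{slices} give
\[
\nu\cdot D1_E(P_r)=L,\qquad\int_{P_r}p\cdot dD1_E\le L+\int_{P_r}|\Div p|\,dx\le L+Cr_i\ell .
\]
Hence $(|D1_E|-\nu\cdot D1_E)(P_r)\le Cr_i\ell+o(r_i^{3/2})$. By the Cauchy--Schwarz inequality,
\[
|\partial_\tau1_E|(P_r)\le C\big(r_i\ell^2+o(\ell r_i^{3/2})\big)^{1/2}\le Cr_i\big(\Lambda^{-1}+o(1)\big)^{1/2},
\]
with $C$ independent of $\Lambda$. For large $\Lambda$ and small $\ell$, the interval $(r_{i+2},r_{i+1})$ therefore contains a clean value. By induction, there is a clean $r\le2\Lambda\ell^2$ with $\sigma_s(P_r)=o(\ell^3)$.

\emph{Step 3: comparison.} In $P_{r_0}$, let $E'$ coincide with $E$ in $P_r$ and with $H$ outside $P_r$. This adds no boundary. For almost every good $y$, the slice of $E'$ is $\{t>\gamma(y)\}$.

Fix $\kappa>0$ and $0\le\psi\in C_c^\infty(-1/2,1/2)$ with $\int\psi=1$. Let $E^\pm$ be the images of $E'$ under $(t,y)\mapsto(t\pm\kappa\ell^2\psi(y/\ell),y)$. For a unit vector $\nu'$ we have $|\nu'+z|+|\nu'-z|\le2+|z|^2$. So the perimeters in $P_{r_0}$ satisfy
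\[
\operatorname{Per}E^++\operatorname{Per}E^--2\operatorname{Per}E'\le C\kappa^2\ell^3 .
\]
On the other hand,
\[
\operatorname{Per}E^\pm\ge\int p\cdot dD1_{E^\pm}=\operatorname{Per}E'-\sigma_s(P_r)+\int(1_{E'}-1_{E^\pm})\Div p\,dx .
\]
Consequently $\int(2\cdot1_{E'}-1_{E^+}-1_{E^-})g\,dx\le C\kappa^2\ell^3+o(\ell^3)$. A good slice contributes $\kappa\ell^2\psi(y/\ell)([g]+O(\eps_\ell(y)))$ to this integral, and a bad one contributes $O(\ell^2(1+\eps_\ell(y)))$. By \eqref{slices}, the integral equals $\kappa\ell^3[g]+o(\ell^3)$. Thus $[g]\le C\kappa$ for every $\kappa>0$.
\end{proof}

\subsection{Edges tangent to a characteristic line}

Here $w$ need not be diffuse. We estimate it in terms of the deviation of $\mu$ from the normal direction, and control that deviation by an iteration in the manner of De Giorgi's excess decay.

\begin{lemma}\label{le:B}
Let $K$ be the set of points of $\Gamma\cap J_u$ at which $\tau_i$ is tangent and which lie on no line of positive $|w|$-measure parallel to $\tau_i$. Then $[u][g]\le0$ holds $\Hs^1$-a.e.\ on $K$.
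\end{lemma}

\begin{proof}
In our coordinates $\tau_i=e_2$. Write $w=Wa+w'$ with $W=W_i$ and $a=a_i$. The measure $w'$ is diffuse at almost every point of $K$.

Since $\gamma'=0$ on $K$, the projection of $K$ to the $t$-axis is a null set. So there is a Lebesgue null Borel union $Z\supseteq K$ of lines parallel to $e_2$ such that $W^a=W\res Z^c\in L^1$; here we used \eqref{dom}. On $Z$, both $w'$ and $\partial_yu$ vanish. Only countably many of the lines meet $K$ in positive length, and those are $|w|$-null. Hence \eqref{dom} gives $|w|(K)=0$, and so $\mu_2\res K=0$.

By differentiation of measures, at almost every $x_0\in K$ there is a number $\theta$ such that
\begin{equation}\label{dens}
|\mu|(S_\ell\setminus K)+|\partial_yW^a|(S_\ell)+\big|\partial_yW-\theta\Hs^1\res\Gamma\big|(S_\ell)=o(\ell).
\end{equation}
Fix such a point, at which $w'$ is diffuse and \eqref{slices} holds.

Let $0<\kappa\le1$ and $\kappa\ell^2\le h\le\ell$, and let $p$ be $\ell$-accurate. Put $\rho=1-p_1$, so that $|p-e_1|^2\le2\rho$. Define
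\[
Q=(-h,h)\times(-\ell,\ell),\qquad F(h,\ell)=(|\mu|-\mu_1)(Q)+\sup_{|t|<h}\int_{-\ell}^\ell\rho(t,y)\,dy .
\]
In the first two steps we assume, for a constant $\Lambda$, that
\begin{equation}\label{hyp}
F(h,\ell)\le\Lambda h^2/\ell .
\end{equation}
Constants $C$ do not depend on $\kappa$ or $\Lambda$. The symbol $o$ refers to $\ell\to0$ with $\kappa,\Lambda$ fixed, uniformly in $h$ and $p$. Let $0\le\chi\in C_c^\infty(-1,1)$ be even, nonincreasing on $[0,1]$ and equal to $1$ on $[-1/2,1/2]$. We use the cutoff $\zeta=\chi(t/h)\chi^2(y/\ell)$.

\emph{Step 1: estimates for $u$ and $W$.} By Cauchy--Schwarz, \eqref{dens} and \eqref{hyp},
\[
|\mu_2|(Q)\le\big(2F(h,\ell)\,|\mu|(Q\setminus K)\big)^{1/2}=o(h).
\]
Also $|w'|(Q)\le Ch\ell=o(h)$. Restricting $\partial_yu=\mu_2+W+w'_2$ to $Z$ and to its complement yields
\begin{equation}\label{rest}
|W|(Q\cap Z)+|\partial_yu-W^a|(Q)=o(h).
\end{equation}
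Let $\overline W(t)$ be the mean of $W^a(t,\cdot)$ on $(-\ell,\ell)$. Let $V(t)$ be the variation of $y\mapsto u(t,y)-\overline W(t)y$ on this interval. By \eqref{dens} and \eqref{rest},
\[
\int_{-h}^hV\,dt\le|\partial_yu-W^a|(Q)+2\ell\,|\partial_yW^a|(Q)=o(h).
\]
For an affine function of slope $s$ on $(-\ell,\ell)$, the mean distance of its values from $\{-1,1\}$ is at least $\ell|s|/4$. The distance of $u$ from $\{-1,1\}$ is at most $\eps_\ell$. Therefore $\ell|\overline W(t)|\le4V(t)+o(1)$, and we obtain
\begin{equation}\label{small}
|W|(Q)+|\partial_yu|(Q)=o(h).
\end{equation}

Set $z(t)=\esssup_{|y|<\ell}|u(t,y)-\sgn t|$. Since $x_0$ is a jump point,
\begin{equation}\label{z}
\int_{-h}^hz\,dt\le|\partial_yu|(Q)+\frac1{2h}\int_{S_h}|u-\sgn t|\,dx=o(h).
\end{equation}
We have $|u_0-\sgn t|\le z(t)+\eps_\ell(y)$. Integration over $Q$ shows that $|\gamma(y)|<h/2$ outside a subset of $(-\ell,\ell)$ of measure $o(\ell)$. Thus $\int_\Gamma\zeta\,d\Hs^1\ge\ell/2$.

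By \eqref{small}, $\int\zeta\,d\partial_yW=-\int\partial_y\zeta\,dW=o(h/\ell)$. Together with \eqref{dens} and $\ell\le h/(\kappa\ell)$, this gives $|\theta|\ell=o(h/\ell)$, and hence $|\partial_yW|(Q)=o(h/\ell)$. Now \eqref{dom} yields
\begin{equation}\label{W}
|W|\le\omega\otimes\Lb^1\ \text{ on }Q,\qquad\omega(-h,h)=o(h/\ell).
\end{equation}

\emph{Step 2: an energy inequality.} Integration by parts gives
\begin{equation}\label{ibp}
\int\zeta(p-e_1)\cdot d(\mu+Wa+w')=\int u\,\big(\rho\,\partial_t\zeta-p_2\,\partial_y\zeta-\zeta\Div p\big)dx .
\end{equation}
By \eqref{hyp}, $\int_{-\ell}^\ell|p-e_1|\,dy\le2\sqrt\Lambda\,h$ for $|t|<h$. Also $h\ell\le h^2/(\kappa\ell)$. Therefore each of the following changes in \eqref{ibp} costs $o(h^2/\ell)$:
\begin{itemize}
\item omitting $Wa$, by \eqref{W}, and omitting $w'$, by \eqref{thin};
\item replacing $p\cdot\mu$ by $|\mu|$ and $\Div p$ by $g$, by accuracy;
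\item replacing $u$ by $\sgn t$, by \eqref{z}, \eqref{hyp} and $|g|\le C+\eps_\ell(y)$;
\item replacing $g$ by $\bar g+\frac12[g]\sgn t$, by \eqref{slices} and \eqref{z}.
\end{itemize}
As $\zeta$ is even in $t$, we arrive at
\begin{equation}\label{energy}
\int\zeta\,d(|\mu|-\mu_1)+\int\rho|\partial_t\zeta|\,dx+\tfrac12[g]\int\zeta\,dx\le\int|p_2||\partial_y\zeta|\,dx+o(h^2/\ell).
\end{equation}

Let $A(t)=\int\rho(t,y)\chi^2(y/\ell)\,dy$, with infimum $A_-$ and supremum $A_+$ on $(-h,h)$. The second term in \eqref{energy} is at least $2A_-$. The integral on the right is at most $Ch\sqrt{A_+/\ell}$. From $\partial_t\rho=\partial_yp_2-\Div p$ we get $A_+\le A_-+Ch\sqrt{A_+/\ell}+Ch\ell$. Young's inequality then gives
\begin{equation}\label{A}
A_+\le2A_-+C(h^2/\ell+h\ell).
\end{equation}
So the integral on the right of \eqref{energy} is at most $A_-+C(h^2/\ell+h^{3/2})$. For $\ell\le\ell_0(\kappa,\Lambda)$ we conclude that
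\begin{equation}\label{final}
\int\zeta\,d(|\mu|-\mu_1)+A_-+\tfrac12[g]\int\zeta\,dx\le C(h^2/\ell+h^{3/2}).
\end{equation}
Since $2h^{3/2}\le h^2/\ell+h\ell$, the bounds \eqref{A} and \eqref{final} imply
\begin{equation}\label{decay}
F(h/2,\ell/2)\le C_0\,\kappa^{-1}h^2/\ell,
\end{equation}
with $C_0$ independent of $\kappa$ and $\Lambda$.

\emph{Step 3: iteration.} For small $\ell$ we have $F(\ell,\ell)\le C_1\ell$. Choose $\Lambda=\max\{C_1,32C_0/\kappa\}$, and then $\ell_0$ as in Step 2. Set
\[
h_0=\ell_0,\qquad\ell_{j+1}=\ell_j/2,\qquad h_{j+1}=\max\{h_j/8,\ \kappa\ell_{j+1}^2\}.
\]
There is an index $J$ with $h_J=\kappa\ell_J^2$. Take an $\ell_J$-accurate field $p$; it is $\ell_j$-accurate for all $j\le J$.

Since $h_{j+1}\le h_j/2$ and $h_j^2/\ell_j\le32h_{j+1}^2/\ell_{j+1}$, estimate \eqref{decay} carries \eqref{hyp} from $(h_j,\ell_j)$ to $(h_{j+1},\ell_{j+1})$. Thus \eqref{final} holds at $(h_J,\ell_J)$. As $\int\zeta\,dx\ge h\ell$, it gives $[g]\le C(\kappa+\sqrt\kappa)$. We let $\kappa\to0$.
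\end{proof}

\subsection{Proof of Theorem \ref{th:plane}}

\begin{proof}
Consider the family of all lines of positive $|w|$-measure. By Lemma~\ref{le:str} and \eqref{dom}, $w$ has no point masses, so the family is countable, and each of its lines is parallel to some $\tau_i$.

(i) At almost every point of $\Gamma\cap J_u$ where no $\tau_i$ is tangent, $w$ is diffuse and Lemma~\ref{le:A} applies. The remaining points outside the lines are covered by Lemma~\ref{le:B}.

(ii) Let $Z$ be a line normal to a tangential characteristic, which we label $\xi_1$. Then $a_1=\tau_1$, and locally $w\res Z=(W_1\res Z)\tau_1$. Suppose that this measure is not zero, and set $\hat w=w-w\res Z$. The measure $Du\res Z$ is parallel to $\xi_1$, and so orthogonal to $w\res Z$. Therefore
\[
|Du-\hat w|(\Omega)<|Du-w|(\Omega).
\]
Moreover, $M(w\res Z)=B_1(\partial)\big((\partial_{\tau_1}W_1)\res Z\big)$ locally. For $k\ge2$ this vanishes by Lemma~\ref{le:str}, so $M\hat w=m$.

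For $k=1$, formulas \eqref{first} and \eqref{second} show that
\[
m\res Z=B_1(\partial_{\tau_1}W_1)\res Z+c\,\sigma
\]
with a scalar measure $\sigma$. Here, when $B_1,c,c'$ are independent, the last term of \eqref{first} vanishes on $Z$ because $l_1(w)\in BV$. Thus $M\hat w$ equals $c\,\sigma$ on $Z$ and $m$ elsewhere. By \eqref{orth}, $B_1=M(\tau_1)\tau_1$ is orthogonal to $c=M(\xi_1)\xi_1$, so $|M\hat w|\le|m|$.

In both cases $\hat w$ contradicts the optimality of $w$.
\end{proof}

\section{Application to image denoising models}\label{s:app}

The symmetrized gradient, acting on each row of $w$, is elliptic. Theorem~\ref{th:ell} therefore gives \eqref{jump} for second-order TGV \cite{BKP} with quadratic fidelity, without smoothing and without assuming that $u$ is bounded.

For the modified infimal convolution, let $v_1,v_2\in\R^2$ be linearly independent unit vectors and put
\begin{equation}\label{mic}
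Mw=\big(\partial_{v_1}(v_1\cdot w),\ \partial_{v_2}(v_2\cdot w)\big).
\end{equation}
Then $M\nabla u=(\partial_{v_1}^2u,\partial_{v_2}^2u)$. For the coordinate directions, \eqref{mic} is the operator discretized by the matrix $L_1$ in \cite[Section 5]{BotHen}.

\begin{corollary}
For scalar planar images, the operator \eqref{mic} creates no edges if and only if $v_1\perp v_2$. In that case $|[u]|\le|[f]|$ holds $\Hs^1$-a.e. In every case, $J_u\setminus J_f$ is contained, up to an $\Hs^1$-null set, in countably many lines parallel to $v_1$ or $v_2$.
\end{corollary}

\begin{proof}
The symbol is $M(\xi)a=((v_1\cdot\xi)(v_1\cdot a),(v_2\cdot\xi)(v_2\cdot a))$. Hence $M(\xi)\xi\ne0$ for $\xi\ne0$, and the characteristics are the normals to $v_1$ and $v_2$.

If $\xi\perp v_1$, the kernel is spanned by a vector $a\perp v_2$ and the range is $\{0\}\times\R$. The vector $M(v_1)a=(v_1\cdot a,0)$ is not in the range, so $\xi$ is simple. It is tangential exactly when $v_1\perp v_2$. In that case $M(\xi)\xi=(0,1)$ and $M(v_1)v_1=(1,0)$, so \eqref{orth} holds. The case $\xi\perp v_2$ is symmetric. Now apply Theorems~\ref{th:obl} and~\ref{th:plane}.
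\end{proof}

\begin{remark}
The continuous model behind the modified infimal convolution in \cite{BotHen,SST} thus has the jump inclusion property, and loses it under an arbitrarily small change of the angle between its two directions. By Corollary~\ref{co:stable}, this instability can be removed only by making $M$ elliptic.
\end{remark}

\begin{remark}
We do not know whether \eqref{orth} can be omitted. The sufficiency part of Corollary~\ref{co:plane} does not cover characteristics that are not simple, coupled channels, or dimensions $n\ge3$.
\end{remark}

\end{document}
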